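\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\uv}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\ev}{\bm{e}}
\newcommand{\dv}{\bm{d}}
\newcommand{\tv}{\bm{\theta}}
\newcommand{\Am}{\bm{A}}
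\newcommand{\Bm}{\bm{B}}
\newcommand{\Qm}{\bm{Q}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ts}{T_{\mathrm{s}}}

\title{Look-ahead Prediction-Correction Methods with Optimal Tracking Error for Non-smooth Time-varying Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study strongly convex composite problems whose data have a bounded $I$-th time derivative and are sampled with period $\Ts$, when only $N$ proximal gradient steps can be afforded per sample. For extrapolation-based prediction-correction, Bastianello, Carli and Simonetto guarantee a tracking error $O(\Ts)$ for fixed $N$, and $O(\Ts^I)$ when $N$ grows like $\log(1/\Ts)$. We propose a multilevel look-ahead method that removes the first-order term for all semialgebraic, and more generally o-minimal, problems. It needs neither a differentiable optimal trajectory nor a static Hessian. When the solution is piecewise affine in the data, as for the LASSO, the error is $O((\Ts\log^{(N-1)}(1/\Ts))^I)$ for every $N\ge2$, where $\log^{(j)}$ is the $j$-fold iterated logarithm. For all semialgebraic problems, $\log^*(1/\Ts)$ steps per sample give $O(\Ts^I)$. A lower bound shows that the piecewise affine rate is the best dimension-free rate of any deterministic first-order method, for every fixed $N\ge2$, and that one step per sample cannot improve on $O(\Ts)$. The upper bounds also hold in the dual space.
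\end{abstract}

\section{Introduction}\label{sec:intro}

When the data of an estimation problem arrive as a stream, the estimate is the moving solution of a convex program, and only a few iterations can be spent on it before the next datum arrives. The programs considered here are
\begin{equation}\label{eq:problem}
\x^*(t)=\argmin_{\x\in\R^n}\ f(\x;\tv(t))+g(\x),\qquad t\ge0,
\end{equation}
where $f$ is $\mu$-strongly convex and $L$-smooth in $\x$, $g$ is closed, convex and proper, and $\tv(t)\in\R^q$ collects the data. The model case is regularized least squares, which includes the LASSO, the group LASSO and the elastic net. The data are observed at the times $t_k=k\Ts$, with $\Ts<1$. An online method performs $N$ solver steps per sample and returns an estimate $\x_k$ of $\x_k^*:=\x^*(t_k)$.

\citet{BCS} predict the next cost by polynomial extrapolation of the last $I\ge2$ costs. They apply $N_{\mathrm P}$ solver steps to the predicted problem and $N_{\mathrm C}$ steps to the true one. They assume that the Hessian of $f$ is static, and that the first and $I$-th time derivatives of its gradient are bounded by $C_0$ and $C(I)$. For a proximal gradient solver with contraction factor $\lambda$, and $N=N_{\mathrm P}+N_{\mathrm C}$, their Theorem~1 gives
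\begin{equation}\label{eq:old}
\limsup_{k\to\infty}\norm{\x_k-\x_k^*}\le
\frac{\lambda^{N}C_0\Ts+\lambda^{N_{\mathrm C}}(1+\lambda^{N_{\mathrm P}})\,C(I)\Ts^I}{\mu(1-\lambda^N)}.
\end{equation}
For a fixed budget this bound is of first order in $\Ts$, whatever the value of $I$. It reaches order $I$ only when $N=\Omega(\log(1/\Ts))$.

If $\x^*(\cdot)$ is smooth, the first-order term can be removed by extrapolating past solutions \citep{KMT25}. With a constraint or a non-smooth regularizer, however, smooth data do not give a smooth trajectory. Already the minimizer of $\frac12(x-2\sin t)^2+|x|$ has kinks, and extrapolating solutions across a kink produces an error of order $\Ts$. Our approach is to meet the kinks early, on extrapolated data, while there is still time to resolve them. The contributions are as follows.

\begin{enumerate}[leftmargin=*]
\item We propose a multilevel look-ahead method and bound its error at every sample after a short transient (Theorem~\ref{th:main}). The bound depends on the structure of the map from data to solution:
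\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Solution map & Examples & Error with $N\ge2$ steps\\
\hline
piecewise affine & LASSO, elastic net, QPs & $O\big(\Ts^I(\log^{(N-1)}(1/\Ts))^{I}\big)$\\
semialgebraic & group LASSO, nuclear norm & $O\big(\Ts^I(\log^{(N-1)}(1/\Ts))^{4I}\big)$\\
o-minimal & logistic terms & $O(\Ts^{I-\epsilon})$ for any $\epsilon>0$\\
\hline
\end{tabular}
\end{center}
In the first two cases, $\log^*(1/\Ts)$ steps per sample give $O(\Ts^I)$. No strict complementarity, transversality or separation of the kinks is assumed. The Hessian may depend on the data, and the bounds extend to dual methods (Corollary~\ref{cor:dual}).

\item We prove that the first rate is optimal, for each fixed $N\ge2$, among dimension-free guarantees for deterministic first-order methods (Theorem~\ref{th:lower}). With one step the optimal error is $\Theta(\Ts)$, and with two it is $\Theta((\Ts\log(1/\Ts))^I)$. Each further step applies exactly one more logarithm. The budget needed for the error $O(\Ts^I)$ is $(1+o(1))\log^*(1/\Ts)$.

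\item We show that some structural hypothesis is necessary. Over all closed convex $g$, no fixed budget gives a dimension-free guarantee better than $O(\Ts)$.
\end{enumerate}

\subsection{Related work}

The prediction-correction framework used here goes back to \citet{SMKLR}, and to \citet{SD} for constrained problems. The results closest to ours are \eqref{eq:old} and the $O(\Ts^I)$ bound of \citet{KMT25}. The latter holds with a budget independent of $\Ts$, for unconstrained problems whose optimal trajectory has a bounded $I$-th derivative. More recently, \citet{MCOH} distribute a computational budget unevenly among the samples, with an $O(\Ts)$ guarantee, and \citet{KMT26} treat composite problems without strong convexity. Newton-type continuation can achieve high order through kinks \citep{DKRV}, but it solves linear variational inequalities exactly at each sample. For the LASSO, such a subproblem is a LASSO of the same size. To our knowledge, no bound better than $O(\Ts)$ was available through kinks with a fixed number of proximal gradient steps.

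Several ingredients are borrowed. Extrapolation of the cost is from \citet{BCS}, and extrapolation of solutions is used by \citet{KMT25}. Solving a predicted problem ahead of time is the principle of advanced-step predictive control \citep{ZB}, and \citet{MBD} spread one solve over many sampling periods. Approximating the difference between consecutive levels is standard in multilevel methods \citep{Heinrich}. The subdivision of a tame curve at the zeros of a high derivative, and the use of B\'ezout's theorem to count these zeros, follow \citet{Yomdin}, \citet{BP} and \citet{PW}. The lower bound uses resisting oracles \citep{NY,CDHS} and the tridiagonal quadratic of \citet{Nesterov}, which \citet{MBD} adapted to tracking. The new elements are the hierarchy of look-ahead horizons and the counting argument that shows it to be necessary.

\smallskip
\noindent{\bf Organization.} Section~\ref{sec:background} collects preliminaries and Section~\ref{sec:method} describes the method. Sections~\ref{sec:primal} and~\ref{sec:dual} give the primal and dual guarantees, and Section~\ref{sec:lower} the lower bounds. The main proofs are in the appendices.

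\section{Mathematical Background}\label{sec:background}

\subsection{Notation}
Norms are Euclidean and logarithms are in base two. We set $\log^{(0)}x=x$ and $\log^{(j+1)}x=\log\log^{(j)}x$, and $\log^*x$ is the least $j$ with $\log^{(j)}x\le1$. Given $N$ and $\Ts$, we write
\begin{equation}\label{eq:X}
X_\ell:=\log^{(N-\ell)}(1/\Ts),\qquad \ell=1,\dots,N,
\end{equation}
so that $X_{\ell+1}=2^{X_\ell}$ and $X_N=1/\Ts$. A lower bound on $X_1$ includes the requirement that $X_1$ is defined. \emph{Period} $k$ is the interval $[t_k,t_{k+1})$, at the start of which $\tv(t_k)$ is observed.

\subsection{Convex analysis and operator theory}
The \emph{solution map} of \eqref{eq:problem} is $S(\tv):=\argmin_{\x}\{f(\x;\tv)+g(\x)\}$. Strong monotonicity of $\nabla f+\partial g$ gives
\begin{equation}\label{eq:sens}
\mu\norm{S(\tv)-S(\tv')}\le\norm{\nabla f(S(\tv');\tv)-\nabla f(S(\tv');\tv')}.
\end{equation}
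A \emph{solver} is a family of $\lambda$-contractions $\T_{\tv}$, $\lambda\in(0,1)$, with fixed points $S(\tv)$. A \emph{step} is one evaluation of $\T_{\tv}\z$. The standard example is the proximal gradient operator $\T_{\tv}\z=\prox_{\rho g}(\z-\rho\nabla f(\z;\tv))$ with $\rho=2/(L+\mu)$, for which $\lambda=(L-\mu)/(L+\mu)$; we take $\mu<L$ throughout. By the triangle inequality,
\begin{equation}\label{eq:residual}
(1-\lambda)\norm{\z-S(\tv)}\le\norm{\T_{\tv}\z-\z}\le2\norm{\z-S(\tv)}.
\end{equation}
Thus a single step measures the error of a candidate up to a constant factor.

\subsection{Polynomial extrapolation}
If a polynomial $\hat\varphi$ of degree less than $r$ interpolates an $r$ times differentiable real function $\varphi$ at $s_1,\dots,s_r$, then
\begin{equation}\label{eq:lagrange}
\varphi(s)-\hat\varphi(s)=\frac{\varphi^{(r)}(\xi)}{r!}\prod_{i=1}^r(s-s_i)
\end{equation}
for some $\xi$ in the convex hull of $s,s_1,\dots,s_r$. For non-smooth functions we use the following notion.

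\begin{definition}[Extrapolation partition]\label{def:partition}
Let $\dv$ be a vector function on a set of consecutive integers. An \emph{$(r,\varepsilon)$-partition} for $\dv$ divides this set into pieces of consecutive integers with the following property. Whenever $a$ and $k\ge a+r$ lie in the same piece, the polynomial of degree less than $r$ that interpolates $\dv$ at $a,\dots,a+r-1$ has error at most $\varepsilon$ at $k$.
\end{definition}

\subsection{Tame maps}\label{sec:tame}

\begin{definition}[Piecewise affine map]\label{def:pa}
The map $S$ is \emph{$K$-piecewise affine} if every closed ball $U$ of radius one is covered by at most $K$ closed polyhedra $\Pi$, each defined by at most $K$ affine inequalities, such that $S$ agrees with an affine map on each $\Pi\cap U$.
\end{definition}

A set is \emph{semialgebraic} if it is a finite Boolean combination of polynomial inequalities. An \emph{o-minimal structure} is a collection of sets, called \emph{definable}, that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose subsets of $\R$ are finite unions of points and intervals. A map is semialgebraic or definable if its graph is. The semialgebraic sets form such a structure by the Tarski--Seidenberg theorem, and there is one in which $\exp$ is definable \citep{Wilkie}.

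We use three standard facts about these structures \citep{vdDM}.
\begin{enumerate}[label=(O\arabic*)]
\item A set described by a first-order formula in definable sets is definable. In particular, $S$ is definable whenever $f$ and $g$ are.
\item For each $r$, a definable function of one variable is $C^r$ outside a finite set.
\item In a definable family of finite sets, the cardinalities are bounded.
\end{enumerate}

\section{Look-ahead Prediction-Correction Algorithms}\label{sec:method}

\subsection{Methodology}
Resolving a kink to accuracy $\Ts^I$ takes $O(\log(1/\Ts))$ steps. We can spread these steps over as many periods by working that far ahead, on extrapolated data. The result is then wrong by $O((\Ts\log(1/\Ts))^I)$, because the data were old. A second pass with fresher data only has to gain a polylogarithmic factor, so it can work $O(\log\log(1/\Ts))$ samples ahead. Each further pass shortens the horizon in the same way.

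Accordingly, for a budget $N\ge2$ the method has levels $\ell=1,\dots,N-1$. Its parameters are \emph{block lengths} $I\le M_1<\dots<M_{N-1}$, all powers of two, and integer \emph{orders} $r_\ell\ge1$. They determine the tolerances
\begin{equation}\label{eq:eta}
\eta_1=\Ts^I,\qquad \eta_{\ell+1}=\frac{(1-\lambda)\,\eta_\ell}{12\,M_\ell^{r_\ell}}.
\end{equation}
The \emph{blocks} of level $\ell$ are the sets $\{b,\dots,b+M_\ell-1\}$, where $b\ge3M_{N-1}$ is a multiple of $M_\ell$. For each block, level $\ell$ executes a \emph{task} that computes a vector $\z^\ell_k$ for every $k$ in the block. The output of the method is $\x_k:=\z^1_k$ for $k\ge3M_{N-1}$, and the initial guess $\x_0$ before that.

\subsection{Prediction and correction}
For an integer $j\ge I-1$, let $P_j$ be the polynomial of degree less than $I$ with $P_j(i)=\tv(t_i)$ for $i=j-I+1,\dots,j$. The task of level $\ell$ for the block starting at $b$ uses the \emph{predicted data} $P:=P_{b-2M_\ell}$. Its target is the path
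\[
\y^\ell(s):=S(P(s)),\qquad s\in[b,b+M_\ell-1].
\]
It starts from the vectors $\z_k^{\ell+1}$ of the level above. On a block of the top level $\ell=N-1$, we define $\z^N_k=\y^N(s)$ to be a constant: $\x_0$ for the first block, and $\z^{N-1}_{b-1}$ for the others. We call $\dv:=\y^\ell-\y^{\ell+1}$ the \emph{increment} of the task.

The task sets $a=b$ and alternates the following two phases. It stops as soon as every index of the block has received a vector.
\begin{itemize}[leftmargin=*]
\item \emph{Correction.} For $k=a,\dots,a+r_\ell-1$, iterate $\T_{P(k)}$ from $\z_k^{\ell+1}$ until an iterate $\z$ satisfies $\norm{\T_{P(k)}\z-\z}\le(1-\lambda)\eta_{\ell+1}$, and set $\z^\ell_k=\z$. Let $\hat{\dv}$ be the polynomial of degree less than $r_\ell$ that interpolates $\z_k^\ell-\z_k^{\ell+1}$ at these indices.
\item \emph{Prediction.} For $k=a+r_\ell,a+r_\ell+1,\dots$, form $\z=\z^{\ell+1}_k+\hat{\dv}(k)$ and use one step to test
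\begin{equation}\label{eq:test}
\norm{\T_{P(k)}\z-\z}\le(1-\lambda)\eta_\ell.
\end{equation}
If the test succeeds, set $\z^\ell_k=\z$. If it fails, set $a=k$ and return to the correction phase.
\end{itemize}

\subsection{Scheduling}
The task of level $\ell$ for the block starting at $b$ runs in the periods $b-2M_\ell,\dots,b-M_\ell-1$. In period $k$, each of the $N-1$ levels receives one step. The remaining step goes to the level $\ell$, if there is one, with $k\equiv2^{\ell-1}\pmod{2^\ell}$. Hence at most $N$ steps are taken in every period. Since $2^\ell$ divides $M_\ell$, each task of level $\ell$ has $M_\ell+M_\ell/2^\ell$ steps available. The parameters will be chosen so that this is always enough.

\begin{remark}[Computational cost]
Each step of level $\ell$ is accompanied by $O(I+r_\ell)$ vector operations, and the method stores $O(M_{N-1})$ vectors. It uses no Hessians, linear systems or active sets. The output $\x_k$ is ready before $\tv(t_k)$ is observed, so our bounds also apply when the decision must precede the observation.
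\end{remark}

\section{Primal Online Algorithms}\label{sec:primal}

\subsection{Assumptions}

\begin{assumption}\label{as:solver}
A solver with contraction factor $\lambda$ is available for all $\tv\in\R^q$. The map $S$ is $\Lambda$-Lipschitz, and $\norm{\x_0-\x_0^*}\le R_0$.
\end{assumption}

\begin{assumption}\label{as:data}
For some $I\ge2$, the data are $I$ times differentiable, with $\norm{\tv'(t)}\le C_0$ and $\norm{\tv^{(I)}(t)}\le C(I)$ for all $t\ge0$.
\end{assumption}

Tameness will be required of $S$, but never of the signal $\tv(\cdot)$. The optimal trajectory may therefore have infinitely many kinks in a bounded interval.

\begin{example}[Static Hessian]\label{ex:static}
Under the hypotheses of \eqref{eq:old}, the cost equals $f_0(\x)-\ip{\tv(t)}{\x}$ up to a function of time, where $-\tv(t)$ is its gradient at the origin. In least squares $\tv(t)$ is read from the data; otherwise observing it costs one gradient evaluation. Assumption~\ref{as:data} holds with the constants of \eqref{eq:old}, and \eqref{eq:sens} gives $\Lambda=1/\mu$.

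Here $S=\nabla(f_0+g)^*$, where $^*$ denotes the convex conjugate. If $f_0$ is quadratic and $g$ is piecewise linear-quadratic, then $(f_0+g)^*$ is piecewise linear-quadratic \citep[Theorem~11.14]{RW}. So $S$ is $K$-piecewise affine for some $K$. This covers the strongly convex LASSO, the elastic net and polyhedral constraints. Group norms, nuclear norms and semidefinite constraints give a semialgebraic $S$. Adding terms $\ln(1+\exp\ip{\bm a}{\x})$, as in the first benchmark of \citet{BCS}, gives a definable $S$.
\end{example}

\begin{example}[Time-varying Hessian]
Let $f(\x;\tv)=\frac12\x^\top\Qm\x-\ip{\bm b}{\x}$, where $\tv=(\Qm,\bm b)$ stays in the compact convex set $\Theta=\{\mu\Id\preceq\Qm\preceq L\Id,\ \norm{\bm b}\le\bar b\}$. This is least squares with a time-varying design. Extend $f$ to all $\tv$ by first projecting $\tv$ onto $\Theta$. With $\tv'$ fixed, \eqref{eq:sens} shows that $S$ is bounded, and a second application shows that it is Lipschitz. It is semialgebraic whenever $g$ is.
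\end{example}

\subsection{Convergence}
We first give a bound that uses no structure of $S$ and reduces the analysis to counting pieces. Put $M_N:=1/\Ts$, $c_0:=1+R_0+\Lambda C_0+2\cdot3^I\Lambda C(I)$, and
\begin{equation}\label{eq:constants}
\delta_\ell:=c_0(M_{\ell+1}\Ts)^I,\qquad
\varepsilon_\ell:=\frac{(1-\lambda)\eta_\ell}{4},\qquad
J_\ell:=1+\left\lceil\frac{1}{\log(1/\lambda)}\log\frac{4\delta_\ell}{(1-\lambda)\eta_{\ell+1}}\right\rceil.
\end{equation}

\begin{proposition}[General error bound]\label{pr:general}
Let Assumptions~\ref{as:solver} and~\ref{as:data} hold, and let $4M_{N-1}\Ts\le1$. Suppose that every increment of level $\ell$ that is bounded in norm by $\delta_\ell$ has an $(r_\ell,\varepsilon_\ell)$-partition with at most $\nu_\ell$ pieces, where
\begin{equation}\label{eq:budget}
2^\ell\,\nu_\ell\,r_\ell\,J_\ell\le M_\ell,\qquad \ell=1,\dots,N-1.
\end{equation}
Then every task finishes within its periods, and
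\begin{equation}\label{eq:general}
\norm{\x_k-\x_k^*}\le\big(1+\Lambda C(I)(3M_1)^I\big)\Ts^I\qquad\text{for all }k\ge3M_{N-1}.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

The next two lemmas bound $\nu_\ell$. In both, $b$ and $M\ge2$ are integers, and $\dv:[b,b+M-1]\to\R^n$ has one of the forms
\begin{equation}\label{eq:form}
\dv(s)=S(P(s))-S(\tilde P(s))\qquad\text{or}\qquad \dv(s)=S(P(s))-\z,
\end{equation}
where $P,\tilde P$ are polynomials of degree less than $I$ and $\z$ is constant.

\begin{lemma}\label{lem:affine}
Let $S$ be $K$-piecewise affine, and let each polynomial in \eqref{eq:form} map $[b,b+M-1]$ into a ball of radius one. Then $\dv$ has an $(I,0)$-partition with at most $2K^2I$ pieces.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:affine}.
\end{proof}

\begin{lemma}\label{lem:tame}
Let $S$ be continuous and definable in an o-minimal structure. For each $r\ge1$ there is $K_r$, depending only on $S$, $I$ and $r$, with the following property. If $\sup_s\norm{\dv(s)}\le\delta$ and $0<\varepsilon\le\delta$, then $\dv$ has an $(r,\varepsilon)$-partition with at most
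\[
K_r\,(\sqrt n\,\delta/\varepsilon)^{1/r}\log M
\]
pieces. If $S$ is semialgebraic, one can take $K_r=O(r)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:tame}.
\end{proof}

Lemma~\ref{lem:tame} involves only the \emph{relative} accuracy $\varepsilon/\delta$. This is why a small increment is cheap to compute, even near a singularity of the two paths that define it. We can now state the main result.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:solver} and~\ref{as:data} hold. In each case below there is a constant $c$, independent of $\Ts$ and $N$, such that the method of Section~\ref{sec:method}, with suitable $M_\ell$ and $r_\ell$, satisfies the stated bound for all $k$ with $t_k\ge1$.
\begin{enumerate}[label=(\alph*)]
\item If $S$ is $K$-piecewise affine, $N\ge2$ and $\log^{(N-1)}(1/\Ts)\ge c$, then
\[
\norm{\x_k-\x_k^*}\le c\,\Ts^I\big(\log^{(N-1)}(1/\Ts)\big)^{I}.
\]
\item If $S$ is semialgebraic, $N\ge2$ and $\log^{(N-1)}(1/\Ts)\ge c$, then
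\[
\norm{\x_k-\x_k^*}\le c\,\Ts^I\big(\log^{(N-1)}(1/\Ts)\big)^{4I}.
\]
\item If $S$ is definable in an o-minimal structure, $\epsilon\in(0,1)$, $N=2$ and $1/\Ts\ge c$, then
\[
\norm{\x_k-\x_k^*}\le c\,\Ts^{I-\epsilon}.
\]
\end{enumerate}
The constant depends on $\lambda,\Lambda,R_0,C_0,C(I),I$, and in addition only on $K$ in (a), on $S$ in (b), and on $S$ and $\epsilon$ in (c). In cases (a) and (b), at most $\log^*(1/\Ts)$ steps per sample give $\norm{\x_k-\x_k^*}=O(\Ts^I)$ as $\Ts\to0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}, which also specifies the parameters.
\end{proof}

\begin{remark}[Scope]
The theorem concerns small $\Ts$ and exact arithmetic, and its constants are not optimized. If $N$ is too large for the hypothesis of (a) or (b), one uses fewer levels; the case $N=2$ already carries most of the gain. For the LASSO, $K$ can be exponential in $n$, but Proposition~\ref{pr:general} only needs the number of breakpoints that the predicted paths meet within one block. We do not claim that the exponent $4I$ in (b) is sharp.
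\end{remark}

\section{Dual Online Algorithms}\label{sec:dual}

\subsection{Problem formulation}
The setting of Theorem~2 of \citet{BCS} is
\begin{equation}\label{eq:constrained}
\min_{\x,\y}\ f_0(\x)-\ip{\tv(t)}{\x}+h(\y)\quad\text{s.t.}\quad\Am\x+\Bm\y=\bm c.
\end{equation}
Here $f_0$ is $\mu$-strongly convex and $L$-smooth, $h$ is closed, convex and proper, and $\Am$ has full row rank. We assume that a primal-dual solution exists for each $t$. The dual problem is
\begin{equation}\label{eq:dual}
\w^*(t)=\argmin_{\w}\ f_0^*(\Am^\top\w+\tv(t))-\ip{\w}{\bm c}+h^*(\Bm^\top\w).
\end{equation}
Its first term is smooth and $\bar\mu$-strongly convex, where $\bar\mu$ is the least eigenvalue of $\Am\Am^\top/L$.

\subsection{Convergence analysis}

\begin{corollary}\label{cor:dual}
Let Assumption~\ref{as:data} hold, and apply the method of Section~\ref{sec:method} to \eqref{eq:dual} with the proximal gradient solver. Then $\norm{\w_k-\w^*(t_k)}$ obeys Theorem~\ref{th:main}(a) if $f_0$ is quadratic and $h$ is piecewise linear-quadratic. It obeys (b) if both are semialgebraic, and (c) if both are definable in one o-minimal structure. The primal estimate $\x_k:=\nabla f_0^*(\Am^\top\w_k+\tv(t_k))$ satisfies
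\[
\norm{\x_k-\x_k^*}\le(\norm{\Am}/\mu)\norm{\w_k-\w^*(t_k)}.
\]
\end{corollary}
\begin{proof}
The map $\nabla f_0^*$ is $1/\mu$-Lipschitz, so \eqref{eq:sens} gives Assumption~\ref{as:solver} with $\Lambda=\norm{\Am}/(\mu\bar\mu)$. The dual solution map has the stated structure by (O1) and the argument of Example~\ref{ex:static}. The last bound follows from $\x_k^*=\nabla f_0^*(\Am^\top\w^*(t_k)+\tv(t_k))$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Problem formulation}
Fix $0<\mu<L$, $I\ge2$ and $C_0,C(I)>0$. Let $\mathcal P_\infty$ be the class of problems \eqref{eq:problem}, in all dimensions, that satisfy Assumption~\ref{as:data} and have
\[
f(\x;\tv)=\tfrac12\x^\top\Qm\x-\ip{\tv}{\x},\qquad\mu\Id\preceq\Qm\preceq L\Id,\qquad\x_0^*=\bm0.
\]
These problems satisfy the hypotheses of \eqref{eq:old}. Let $\mathcal P_K$ be the subclass in which $S$ is $K$-piecewise affine.

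\begin{definition}[First-order method]
A \emph{first-order method with budget $N$} is a deterministic rule that knows $n$, $\Ts$ and the class, and accesses $\Qm$ and $g$ only through queries. In period $k$ it receives $\tv(t_k)$. It then makes at most $N$ gradient queries $\z\mapsto\Qm\z$ and at most $N$ proximal queries $(\z,\rho)\mapsto\prox_{\rho g}(\z)$, $\rho>0$, adaptively and in any order. Finally it outputs $\x_k$. Its memory and other computations are unrestricted.
\end{definition}

With the proximal gradient solver, this covers the method of \citet{BCS} and that of Section~\ref{sec:method}. The best dimension-free guarantee, after a transient of any length, is
\[
E_N(\mathcal P):=\inf_{\text{methods}}\ \inf_{k_0}\ \sup_{\text{problems in }\mathcal P}\ \sup_{k\ge k_0}\ \norm{\x_k-\x_k^*}.
\]

\subsection{Optimal tracking error}

\begin{theorem}\label{th:lower}
There are an absolute constant $K_0$ and a constant $c$, depending only on $\mu,L,I,C_0,C(I)$, such that the following hold for $K\ge K_0$.
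\begin{enumerate}[label=(\alph*)]
\item If $N\ge2$ and $\log^{(N-1)}(1/\Ts)\ge cN$, then
\[
E_N(\mathcal P_K)\ge\frac{\big(\Ts\log^{(N-1)}(1/\Ts)\big)^I}{c\,N^{I+1}}.
\]
\item $E_1(\mathcal P_K)\ge\Ts/c$.
\item For every $N$ there is $c_N>0$, independent of $\Ts$, such that $E_N(\mathcal P_\infty)\ge c_N\Ts$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The proof shows that each sample has to be inspected by a proximal query in each of $N$ disjoint ranges of look-ahead. Otherwise a small change of $g$ can be hidden until it is too late to resolve it. These inspections use up the budget, and a sparse set of samples needs one more.

\begin{corollary}\label{cor:tight}
Fix $K\ge K_0$. As $\Ts\to0$,
\[
E_1(\mathcal P_K)=\Theta(\Ts),\qquad
E_N(\mathcal P_K)=\Theta\Big(\big(\Ts\log^{(N-1)}(1/\Ts)\big)^I\Big)\quad\text{for each fixed }N\ge2.
\]
Moreover, $E_N(\mathcal P_K)/\Ts^I$ stays bounded if $N\ge\log^*(1/\Ts)$. It tends to infinity if $N\le(1-\epsilon)\log^*(1/\Ts)$ for a fixed $\epsilon>0$.
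\end{corollary}
\begin{proof}
One proximal gradient step per sample, started at $\bm0$, has error at most $\lambda C_0\Ts/(\mu(1-\lambda))$. The other upper bounds follow from Theorem~\ref{th:main}(a), whose constant is uniform over $\mathcal P_K$. The lower bounds follow from Theorem~\ref{th:lower}. For the last claim, $\log^*X_1\ge\epsilon\log^*(1/\Ts)\ge\epsilon N$. Hence $X_1$ tends to infinity faster than any power of $N$.
\end{proof}

\begin{remark}
The hard problems have large dimension and a specially constructed piecewise quadratic $g$. Theorem~\ref{th:lower} makes no claim about randomized methods, about a fixed dimension, or about methods that factorize $\Qm$ or use an explicit description of $g$.
\end{remark}

\appendix

\section{Proofs of Section~\ref{sec:primal}}

\subsection{Proof of Proposition~\ref{pr:general}}\label{app:general}
Apply \eqref{eq:lagrange} to $s\mapsto\ip{\uv}{\tv(s\Ts)}$ for unit vectors $\uv$. For $s\ge j+1$ this gives
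\[
\norm{P_j(s)-\tv(s\Ts)}\le C(I)\Ts^I\prod_{i=0}^{I-1}\frac{s-j+i}{i+1}\le C(I)\big((s-j)\Ts\big)^I.
\]
On a block of level $\ell$ we have $2M_\ell\le s-j\le3M_\ell$, and so
\begin{equation}\label{eq:model}
\norm{P(s)-\tv(s\Ts)}\le C(I)(3M_\ell\Ts)^I,\qquad
\norm{\y^\ell(s)-\x^*(s\Ts)}\le\Lambda C(I)(3M_\ell\Ts)^I.
\end{equation}

We show by induction on the starting period that each task finishes on time and returns vectors with
\begin{equation}\label{eq:accuracy}
\norm{\z^\ell_k-\y^\ell(k)}\le\eta_\ell.
\end{equation}
Together with \eqref{eq:model} for $\ell=1$, this proves \eqref{eq:general}. Every vector that a task accepts satisfies \eqref{eq:accuracy} by \eqref{eq:residual}, so only the timing needs proof. Fix a task of level $\ell$ whose block starts at $b$, and write $M=M_\ell$ and $r=r_\ell$.

\emph{The inputs are available.} The polynomial $P$ is known in period $b-2M\ge I$. If $\ell<N-1$, the block lies in a block of level $\ell+1$ starting at some $b'\le b$. The task for that block ends by period $b'-M_{\ell+1}-1<b-2M$. If $\ell=N-1$, the preceding task of that level, if any, ends by period $b-2M-1$. In both cases $\norm{\z_k^{\ell+1}-\y^{\ell+1}(k)}\le\eta_{\ell+1}$ on the block.

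\emph{The increment is bounded by $\delta_\ell$.} If $\ell<N-1$, then \eqref{eq:model} gives $\norm{\dv(s)}\le2\Lambda C(I)(3M_{\ell+1}\Ts)^I\le\delta_\ell$. Let $\ell=N-1$, so that $4M\Ts\le1$ and $\delta_\ell=c_0$. The trajectory $\x^*(\cdot)$ is $\Lambda C_0$-Lipschitz. On the first block, therefore, $\norm{\dv(s)}\le R_0+\Lambda C_0+\Lambda C(I)$. On a later block, \eqref{eq:model} and \eqref{eq:accuracy} at the index $b-1$ give $\norm{\dv(s)}\le1+\Lambda C_0+2\Lambda C(I)$. Both bounds are at most $c_0$.

\emph{Cost of a correction.} The initial point $\z_k^{\ell+1}$ is within $\delta_\ell+\eta_{\ell+1}\le2\delta_\ell$ of $\y^\ell(k)$. By \eqref{eq:residual}, the $j$-th iterate has residual at most $4\lambda^j\delta_\ell$. Each index thus takes at most $J_\ell$ steps, and a correction phase takes at most $rJ_\ell$.

\emph{Number of corrections.} Take an $(r,\varepsilon_\ell)$-partition for $\dv$ with at most $\nu_\ell$ pieces. Suppose that a correction phase starts at $a$, and that $k\ge a+r$ lies in the same piece as $a$. The values interpolated by $\hat{\dv}$ differ from those of $\dv$ by at most $2\eta_{\ell+1}$. The absolute values at $k$ of the Lagrange basis polynomials for the nodes $a,\dots,a+r-1$ sum to at most
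\[
\sum_{i=0}^{r-1}\frac{M^{r-1}}{i!\,(r-1-i)!}=\frac{(2M)^{r-1}}{(r-1)!}\le2M^{r-1}\le M^r.
\]
Hence, by \eqref{eq:eta}, the candidate $\z=\z_k^{\ell+1}+\hat{\dv}(k)$ satisfies
\[
\norm{\z-\y^\ell(k)}\le\eta_{\ell+1}+2M^r\eta_{\ell+1}+\varepsilon_\ell\le\tfrac12(1-\lambda)\eta_\ell.
\]
By \eqref{eq:residual} it passes the test \eqref{eq:test}. So the next correction phase starts in a later piece, and there are at most $\nu_\ell$ such phases.

Each index is tested at most once. The task therefore uses at most $M+\nu_\ell rJ_\ell\le M+M/2^\ell$ steps, which it has available. \qed

\subsection{Proof of Lemma~\ref{lem:affine}}\label{app:affine}
Take the polyhedra of Definition~\ref{def:pa} for a ball containing the range of $P$. They are defined by at most $K^2$ affine functions. The composition of each with $P$ is either identically zero or has at most $I-1$ roots. Between consecutive roots all the signs are constant, so $P(s)$ stays in a single polyhedron. There $S\circ P$ is a polynomial of degree less than $I$, and by continuity this extends to the endpoints. The same holds for $\tilde P$.

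Hence $[b,b+M-1]$ splits into at most $2K^2(I-1)+1\le2K^2I$ intervals, on each of which $\dv$ is a polynomial of degree less than $I$. On such an interval, interpolation at $I$ nodes is exact. \qed

\subsection{Proof of Lemma~\ref{lem:tame}}\label{app:tame}
\emph{Step 1: breakpoints.} Let $\varphi$ be a coordinate of $\dv$, extended to $\R$ by \eqref{eq:form}. Call $s$ a \emph{breakpoint} unless it has a neighborhood on which $\varphi$ is $C^{r+1}$ and $\operatorname{sign}\varphi^{(r+1)}\in\{-1,0,1\}$ is constant. By (O1), the sets of breakpoints form a definable family, indexed by $\z$ and the coefficients of $P$ and $\tilde P$. Each of these sets is finite, by (O2) and o-minimality. By (O3), their size is bounded in terms of $S$, $I$ and $r$.

\emph{Step 2: the semialgebraic case has $O(r)$ breakpoints.} By the Tarski--Seidenberg theorem, the relation $y=\varphi(s)$ is a Boolean combination of sign conditions on a fixed finite list of polynomials in $s$, $y$ and the parameters. Fix the parameters, and discard the polynomials that become identically zero. The graph of $\varphi$ has empty interior, so at each of its points one of the remaining polynomials vanishes.

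Let $F(s,y)$ be the product of their distinct irreducible factors that involve $y$. The omitted factors vanish at finitely many $s$, so continuity gives $F(s,\varphi(s))=0$ for all $s$. The degree of $F$ is at most some $D$ that depends only on $S$ and $I$.

The resultant of $F$ and $F_y$ with respect to $y$ is a nonzero polynomial in $s$ of degree at most $2D^2$. Its real roots divide $\R$ into at most $2D^2+1$ open intervals. On each of them $F_y(s,\varphi(s))\neq0$, so $\varphi$ is analytic by the implicit function theorem. Consequently one irreducible factor $G$ of $F$ vanishes along the whole graph over that interval. Implicit differentiation gives $\varphi^{(j)}=H_j/F_y^{2j-1}$ along the graph, where $H_1=-F_s$ and
\[
H_{j+1}=F_y\,(F_y\,\partial_sH_j-F_s\,\partial_yH_j)-(2j-1)H_j\,(F_yF_{ys}-F_sF_{yy}).
\]
Thus $\deg H_j\le2jD$. If $G$ divides $H_{r+1}$, then $\varphi^{(r+1)}$ vanishes on the interval. Otherwise it has at most $2(r+1)D^2$ zeros there, by B\'ezout's theorem. This proves the claim.

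\emph{Step 3: a derivative bound.} Let $Z$ consist of $b$, $b+M-1$, and the breakpoints of all the coordinates that lie between them. Let $s\in[b,b+M-1]$ have distance at least $w>0$ from $Z$. For each coordinate $\varphi$, the derivative $\varphi^{(r)}$ is monotone on $(s-w,s+w)$. Hence $|\varphi^{(r)}|\ge|\varphi^{(r)}(s)|$ on one half of this interval.

The $r$-th finite difference of $\varphi$ with step $w/r$ across that half equals $(w/r)^r\varphi^{(r)}(\xi)$ for an interior point $\xi$. Its absolute value is at most $2^r\delta$. Therefore
\begin{equation}\label{eq:derivative}
|\varphi^{(r)}(s)|\le\delta\,(2r/w)^r.
\end{equation}

\emph{Step 4: the partition.} Let $\alpha:=\frac16(\varepsilon/(\sqrt n\,\delta))^{1/r}\le\frac16$. Each of the at most $2|Z|$ integers at distance less than one from $Z$ forms its own piece. Split each gap of $Z$ at its midpoint. In each half and for each $j\ge0$, form a piece from the integers whose distance from $Z$ lies in $[w,(1+\alpha)w)$, where $w=(1+\alpha)^j$.

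Such a piece has diameter at most $\alpha w$, and \eqref{eq:derivative} holds on its convex hull. By \eqref{eq:lagrange}, the extrapolation error within it is, in each coordinate, at most
\[
\delta\Big(\frac{2r}{w}\Big)^r\frac{(\alpha w)^r}{r!}\le\delta\,(2\mathrm e\alpha)^r\le\frac{\varepsilon}{\sqrt n}.
\]
So this is an $(r,\varepsilon)$-partition. Since $\log(1+\alpha)\ge\alpha$, each half contains at most $1+\alpha^{-1}\log M$ of these pieces. The total number is at most
\[
4|Z|+2|Z|\alpha^{-1}\log M\le18\,|Z|\,(\sqrt n\,\delta/\varepsilon)^{1/r}\log M.
\]
Steps 1 and 2 bound $|Z|$ as required. \qed

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}
We verify the hypotheses of Proposition~\ref{pr:general}. Since $4M_{N-1}\Ts\le1$, its conclusion covers all $k$ with $t_k\ge1$. Implied constants below do not depend on $\Ts$, $N$ or $\ell$, and ``large'' refers to a threshold with the same independence.

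\emph{Estimates common to (a) and (b).} Recall \eqref{eq:X}, and let $X_1\ge4$. Then $\log X_{\ell+1}=X_\ell\ge2\log X_\ell$, so by induction
\begin{equation}\label{eq:levels}
2^\ell\le\log X_\ell.
\end{equation}
Consider any parameters with
\begin{equation}\label{eq:range}
X_\ell\le M_\ell\le2X_\ell^4,\qquad r_\ell\le6IX_\ell,\qquad \ell=1,\dots,N-1.
\end{equation}
For large $X_1$ we have $M_1\ge I$ and $M_{\ell+1}\ge2^{X_\ell}>M_\ell$. Moreover $M_{N-1}\Ts\le2X_{N-1}^42^{-X_{N-1}}$ is as small as we wish. By \eqref{eq:eta} and \eqref{eq:constants},
\[
\log\frac{\delta_\ell}{\eta_\ell}=\log c_0+I\log M_{\ell+1}+\sum_{j<\ell}\Big(r_j\log M_j+\log\frac{12}{1-\lambda}\Big).
\]
Here $\log M_{\ell+1}\le4X_\ell+1$, also when $\ell=N-1$. The sum has at most $\log X_\ell$ terms, and each is $O(X_{\ell-1}^2)=O((\log X_\ell)^2)$. It follows that
\begin{equation}\label{eq:gain}
\log\frac{\delta_\ell}{\eta_\ell}\le4IX_\ell+O\big((\log X_\ell)^3\big),\qquad
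J_\ell=O(X_\ell+r_\ell\log X_\ell),
\end{equation}
uniformly over all parameters that satisfy \eqref{eq:range}.

\emph{Case (a).} Take $r_\ell=I$. By \eqref{eq:gain} there is $c'\ge1$ such that $J_\ell\le c'X_\ell$ whenever \eqref{eq:range} holds. Put $A:=2K^2I^2c'$, and let $M_\ell$ be the least power of two that is at least $A2^\ell X_\ell$. If $X_1\ge A$, then \eqref{eq:range} holds by \eqref{eq:levels}.

By \eqref{eq:model}, the predicted data that define an increment stay within $C_0M_{N-1}\Ts+C(I)(3M_{N-1}\Ts)^I$ of $\tv(t_b)$. This is at most one for large $X_1$. Lemma~\ref{lem:affine} then gives $\nu_\ell=2K^2I$, and \eqref{eq:budget} holds by the choice of $A$. Since $M_1\le4AX_1$, the claim follows from \eqref{eq:general}.

\emph{Case (b).} Take $r_\ell=\lceil5IX_\ell\rceil$, and let $M_\ell$ be the least power of two that is at least $X_\ell^4$. Then \eqref{eq:range} holds. For large $X_1$, \eqref{eq:gain} gives $(\sqrt n\,\delta_\ell/\varepsilon_\ell)^{1/r_\ell}\le2$ and $J_\ell=O(X_\ell\log X_\ell)$. Lemma~\ref{lem:tame} gives $\nu_\ell=O(X_\ell\log X_\ell)$. With \eqref{eq:levels},
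\[
2^\ell\nu_\ell r_\ell J_\ell=O\big(X_\ell^3(\log X_\ell)^3\big),
\]
which is at most $M_\ell$ for large $X_1$. The claim follows from \eqref{eq:general} and $M_1\le2X_1^4$.

\emph{Case (c).} Take $r_1=\lceil2I^2/\epsilon\rceil$, and let $M_1$ be the least power of two that is at least $\Ts^{-\epsilon/I}$. Now $\delta_1=c_0$ and $J_1=O(\log M_1)$. Lemma~\ref{lem:tame} gives
\[
\nu_1=O(\Ts^{-I/r_1}\log M_1)=O(M_1^{1/2}\log M_1).
\]
For small $\Ts$ we obtain $M_1\ge I$, $4M_1\Ts\le1$ and \eqref{eq:budget}. Then \eqref{eq:general} is $O(\Ts^{I-\epsilon})$.

\emph{The last claim.} We may assume $c\ge4$. For small $\Ts$, take the largest $N\ge2$ with $\log^{(N-1)}(1/\Ts)\ge c$. Then $N\le\log^*(1/\Ts)$ and $\log^{(N-1)}(1/\Ts)<2^c$. So the bounds in (a) and (b) are $O(\Ts^I)$. \qed

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

Fix a method with budget $N$ and an index $k_0$. We construct a problem on which the error is large at some $k\ge k_0$. Put $p=1$ in cases (a) and (b) of Theorem~\ref{th:lower}, and $p=N$ in case (c). Set
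\[
\sigma=\frac{L+\mu}{2},\quad\gamma=\frac{L-\mu}{4},\quad H=\sigma+1,\quad\omega=\frac\gamma H<\frac12,\quad a=\frac{C_0}{2H},\quad\bar\delta_1=\frac{a\Ts}{4(p+1)}.
\]
The construction concerns the samples $k_1\le k\le k_2$, where $k_1\ge\max\{k_0,1\}$ and $k_2$ are specified in Appendix~\ref{app:count}. It uses finitely many orthonormal vectors, called \emph{directions}. Their number and the number of queries are bounded in terms of $N$ and $k_2$. We can therefore fix in advance a dimension $n$ in which all the orthogonal choices below are possible.

\subsection{A family of problems}

\emph{The data.} In case (a), assume $X_1\ge4N\log(1/\omega)$ and define
\[
m_i:=\Big\lfloor\frac{X_i}{4N\log(1/\omega)}\Big\rfloor\ge1,\qquad i=1,\dots,N-1.
\]
Since $X^2\le2^X$ for $X\ge4$, these integers satisfy
\begin{equation}\label{eq:scales}
m_i\ge\frac{X_i}{8N\log(1/\omega)},\qquad\omega^{2Nm_i}\ge X_{i+1}^{-1/2},\qquad(m_i\Ts)^2\le\Ts.
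\end{equation}
Fix a $C^\infty$ function $\chi$ supported in $[0,3]$, with $\chi\ge1$ on $[1,2]$. For directions $\ev$ and $\vv_{ij}$, let $\tv(t)=H\y(t)$, where
\begin{equation}\label{eq:signal}
\y(t)=a\,t\,\ev+\frac{b_0}{N}\sum_{i=1}^{N-1}\ \sum_{0\le j\le k_2/m_i}(m_i\Ts)^I\,\chi\Big(\frac{t}{m_i\Ts}-j\Big)\vv_{ij}.
\end{equation}
We call the summands \emph{pulses}, and omit them in cases (b) and (c). At any time at most three pulses are active for each $i$. Hence
\[
\norm{\tv'}\le C_0/2+3Hb_0\norm{\chi'}_\infty,\qquad\norm{\tv^{(I)}}\le3Hb_0\norm{\chi^{(I)}}_\infty.
\]
Fix $b_0\in(0,a/4]$, independent of $N$ and $\Ts$, so that Assumption~\ref{as:data} holds.

We start from $\Qm=\sigma\Id$ and $g=\frac12\norm{\cdot}^2$. Then $\x_k^*=\y(t_k)$, and this point lies in the middle of the \emph{cell}
\[
\mathcal C_k:=\{\x:\ (k-\tfrac12)a\Ts\le\ip{\ev}{\x}<(k+\tfrac12)a\Ts\}.
\]
The cells $\mathcal C_k$, $k\in\mathbb Z$, partition $\R^n$.

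\emph{A bump function.} There is a nonzero, compactly supported $C^1$ function on $\R^2$ that is a polynomial of degree at most two on each region of an arrangement of finitely many lines. An example is the box spline of \citet{Zwart}. Let $K_\psi$ be the number of lines. Translate and dilate this function so that its support lies in $(-1,1)^2$ and its partial derivative in the second variable is positive at the origin. Multiplying by a small constant, we obtain $\psi$ such that:
\begin{itemize}
\item $\nabla\psi$ is $1/(p+1)$-Lipschitz, and $\norm{\nabla\psi(\bm0)}\le\mu$;
\item $\partial_2\psi\ge c_\psi>0$ on the closed disc of radius $\norm{\nabla\psi(\bm0)}/\mu$ about the origin.
\end{itemize}
Put $c_*:=\min\{1,c_\psi/(2\sqrt2\gamma)\}$.

\emph{Traps.} A \emph{trap} at a sample $k\ge1$ is specified by a radius $\delta\in(0,\bar\delta_1]$, new directions $\uv_1,\dots,\uv_m$, and an \emph{anchor} $\vv$. The anchor is either $\bm0$ or an existing direction other than $\ev$. Let $\bar{\x}$ be the minimizer at time $t_k$ of the current problem, and let $\w=(\uv_1+\vv)/\norm{\uv_1+\vv}$. \emph{Planting} the trap adds $\gamma\sum_{i<m}(\uv_i\uv_{i+1}^\top+\uv_{i+1}\uv_i^\top)$ to $\Qm$, and adds to $g$ the bump
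\[
\beta(\x)=\delta^2\,\psi\Big(\frac{\ip{\ev}{\x-\bar{\x}}}{\delta},\frac{\ip{\w}{\x-\bar{\x}}}{\delta}\Big).
\]
By the support condition on $\psi$,
\begin{equation}\label{eq:hidden}
\nabla\beta(\x)=\bm0\qquad\text{if }\ip{\uv_1}{\x}=\ip{\vv}{\x}=0\text{ and }|\ip{\vv}{\bar{\x}}|\ge2\delta.
\end{equation}

\begin{lemma}\label{lem:trap}
Suppose that at most $p+1$ traps are planted at each sample. After planting a trap at sample $k$, we have $\mu\Id\preceq\Qm\preceq L\Id$, the function $g$ is convex, and $\beta$ is supported in the interior of $\mathcal C_k$. The minimizers at the other samples are unchanged. The new minimizer at sample $k$ satisfies
\[
\norm{\x_k^*-\bar{\x}}\le\delta,\qquad|\ip{\uv_m}{\x_k^*}|\ge2c_*\delta\,\omega^m.
\]
\end{lemma}
\begin{proof}
We use induction on the number of traps. The matrices added to $\Qm$ act on orthogonal subspaces and have norm at most $2\gamma$, which gives the spectral bounds.

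If $j\le p$ traps were planted earlier at sample $k$, then $|\ip{\ev}{\bar{\x}}-ka\Ts|\le j\bar\delta_1$. On the support of $\beta$ we thus have $|\ip{\ev}{\x}-ka\Ts|\le a\Ts/4$. Near any point at most $p+1$ bumps are nonzero, and each has a $1/(p+1)$-Lipschitz gradient. So $g$ is locally convex, hence convex.

The optimality condition shows that every minimizer of the old problem lies in the span of the old directions. The new matrix term therefore vanishes on it. The minimizers at the other samples lie in other cells, so they remain optimal. At $\bar{\x}$ the new objective has gradient $\nabla\beta(\bar{\x})$, and strong convexity gives
\[
\norm{\x_k^*-\bar{\x}}\le\delta\norm{\nabla\psi(\bm0)}/\mu\le\delta.
\]
In particular, the argument $\bm\xi$ of $\psi$ at $\x_k^*$ satisfies $\partial_2\psi(\bm\xi)\ge c_\psi$.

Let $\bm G$ be the $m\times m$ tridiagonal matrix with diagonal $H$ and off-diagonal $\gamma$. Projecting the optimality condition on $\uv_1,\dots,\uv_m$ gives
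\[
\bm G\,\big(\ip{\uv_i}{\x_k^*}\big)_{i=1}^m=-\delta\,\partial_2\psi(\bm\xi)\,\ip{\w}{\uv_1}\,(1,0,\dots,0)^\top.
\]
We have $|(\bm G^{-1})_{m1}|=\gamma^{m-1}/\det\bm G$. Since $\bm G$ is positive definite, Hadamard's inequality gives $0<\det\bm G\le H^m$. As $\ip{\w}{\uv_1}\ge1/\sqrt2$, the last claim follows.
\end{proof}

\emph{Proximal queries.} For these problems, $\x=\prox_{\rho g}(\z)$ is the unique solution of
\begin{equation}\label{eq:prox}
(1+\rho)\x+\rho\sum_\beta\nabla\beta(\x)=\z.
\end{equation}
We say that the query \emph{visits} $\mathcal C_k$ if $\z/(1+\rho)\in\mathcal C_k$. In that case $\x\in\mathcal C_k$. To see this, solve \eqref{eq:prox} with only the bumps of sample $k$. A solution outside $\mathcal C_k$ would equal $\z/(1+\rho)$, which is impossible. So the solution lies in $\mathcal C_k$, where the other bumps vanish.

It follows that the answer is a linear combination of $\z$, $\ev$ and the vectors $\w$ of the traps at sample $k$. By \eqref{eq:prox}, it is unchanged if we add bumps whose gradients vanish at it.

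\subsection{Two adversarial constructions}

\emph{The base problem.} Let numbers $p_k\in\{0,\dots,p\}$ be given for $k_1\le k\le k_2$, and put $p_k=0$ otherwise. Set $\bar\delta_j:=(c_*\omega^2)^{j-1}\bar\delta_1$. A direction is \emph{fresh} if it is orthogonal to all directions chosen so far and to all query points submitted so far, including a pending one. We run the method through period $k_2$ as follows.
\begin{itemize}[leftmargin=*]
\item The direction $\ev$ is fixed at the outset. The direction $\vv_{ij}$ is chosen fresh at the start of period $jm_i$. Earlier data do not depend on it.
\item At the $j$-th visit to $\mathcal C_k$, for $j\le p_k$, we plant a trap at sample $k$ before answering. We call it the $j$-th \emph{decoy} of that sample. It has radius $\bar\delta_j$ and two fresh directions $\uv_1^{k,j},\uv_2^{k,j}$. Its anchor is $\bm0$ if $j=1$, and $\uv_2^{k,j-1}$ otherwise.
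\item Each query is answered with the current $\Qm$ and $g$. After period $k_2$, the decoys not yet planted are planted in the same way.
\end{itemize}
We call the result the \emph{base problem}. It is separable between the span of the pulse directions and the orthogonal complement, and so is each intermediate problem. Hence the decoys do not depend on pulse directions chosen later, and
\begin{equation}\label{eq:pulse}
\ip{\vv_{ij}}{\x_k^*}=\ip{\vv_{ij}}{\y(t_k)}.
\end{equation}

The answer to the $i$-th visit to $\mathcal C_k$ involves only the query point, $\ev$, and the vectors $\w$ of the first $i$ decoys at most. Therefore
\begin{equation}\label{eq:orth}
\text{this answer is orthogonal to }\uv_2^{k,j}\text{ for }j\ge i,\text{ and to }\uv_1^{k,j}\text{ for }j>i.
\end{equation}
By Lemma~\ref{lem:trap}, just after the $j$-th decoy is planted,
\begin{equation}\label{eq:decoy}
|\ip{\uv_2^{k,j}}{\x_k^*}|\ge2\bar\delta_{j+1}.
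\end{equation}
By \eqref{eq:hidden}, \eqref{eq:orth} and \eqref{eq:decoy}, a decoy changes no earlier proximal answer in its own cell. It vanishes in the other cells. It changes no earlier gradient answer either, because its directions are fresh. So the run above is the run of the method on the base problem.

\emph{The final trap.} The next lemma turns a missing inspection into an error.

\begin{lemma}\label{lem:hide}
Let $k_1\le k\le k_2$, let $s\in\{0,\dots,k\}$, and let $0<\delta\le\bar\delta_1$. Consider the visits to $\mathcal C_k$ in periods $0,\dots,k-s$ of the run on the base problem. Suppose that there are none, or that all their answers are orthogonal to a direction $\vv\ne\ev$ with $|\ip{\vv}{\x_k^*}|\ge2\delta$. Then one more trap can be planted at sample $k$ so that, on the resulting problem,
\[
\norm{\x_k-\x_k^*}\ge2c_*\delta\,\omega^{Ns+2}.
\]
\end{lemma}
\begin{proof}
We plant a trap with radius $\delta$, length $m=Ns+2$ and anchor $\vv$, taking $\vv=\bm0$ if there are no visits. Keep the run through period $k-s$. All the $\uv_i$ will be orthogonal to the directions of the base problem and to the query points of these periods. They are then orthogonal to the answers as well.

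The gradient answers of these periods are therefore unchanged. The proximal answers outside $\mathcal C_k$ are unchanged by Lemma~\ref{lem:trap}, and those inside $\mathcal C_k$ by \eqref{eq:hidden}. The data are the same as before.

Choose $\uv_1$, which determines the new $g$, and continue the run through the remaining $s$ periods. At the $i$-th gradient query of these periods, choose $\uv_{i+1}$ fresh. All later $\uv_j$ will also be orthogonal to this query point, so the answer is determined by $\uv_1,\dots,\uv_{i+1}$.

There are at most $Ns$ such queries. Hence $\uv_m$ is still free when $\x_k$ is output. Choose the remaining directions fresh and orthogonal to $\x_k$. Then $\norm{\x_k-\x_k^*}\ge|\ip{\uv_m}{\x_k^*}|$, and Lemma~\ref{lem:trap} gives the bound.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:count}
By Lemma~\ref{lem:trap} and $\y(0)=\bm0$, all the problems constructed above belong to $\mathcal P_\infty$.

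\emph{Case (c).} Take $k_1=\max\{k_0,1\}$, $k_2=(N+1)k_1$, and $p_k=N$ for $k_1\le k\le k_2$. The base run has at most $N(k_2+1)<(N+1)(k_2-k_1+1)$ proximal queries. So some $\mathcal C_k$ in this range is visited at most $N$ times. By \eqref{eq:orth} and \eqref{eq:decoy}, Lemma~\ref{lem:hide} applies with $s=0$, $\vv=\uv_2^{k,N}$ and $\delta=\bar\delta_{N+1}$. The error is at least $2c_*\omega^2\bar\delta_{N+1}$, which is $\Ts$ times a positive constant independent of $\Ts$ and $k_0$.

\emph{Cases (a) and (b): the decoys.} Put $s_0=0$, $s_i=2m_i$ for $1\le i\le N-1$, and $s_N=\infty$. Take $k_1=\max\{k_0,1,s_{N-1}\}$. Choose $Nk_1+1$ samples that are at least $k_1$ and are spaced more than $1+2/(\mu a\Ts)$ apart. Let $k_2$ be the last of them. Set $p_k=1$ at these samples and $p_k=0$ elsewhere.

\emph{The problems belong to $\mathcal P_{K_0}$.} Consider the base problem with one more trap, and let $U$ be a ball of radius one. Since $S$ is $1/\mu$-Lipschitz, $S(U)$ has diameter at most $2/\mu$. By the spacing, it meets the supports of at most two bumps. Let $\Phi$ be the sum of these bumps and $\frac12\x^\top(\Qm+\Id)\x$. Then $\Phi$ is strongly convex, and $S=(\nabla\Phi)^{-1}$ on $U$.

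At most $2K_\psi$ hyperplanes cut $\R^n$ into at most $4^{K_\psi}$ full-dimensional closed polyhedra, on each of which $\nabla\Phi$ is an invertible affine map. Their images are polyhedra defined by at most $2K_\psi$ inequalities. These images cover $\R^n$, and $(\nabla\Phi)^{-1}$ is affine on each. So we may take $K_0=4^{K_\psi}$.

\emph{Counting visits.} By the choice of the decoys,
\[
\sum_{k=k_1}^{k_2}(N+p_k)=N(k_2+1)+1.
\]
This exceeds the number of proximal queries in the base run. Hence some $\mathcal C_k$, with $k_1\le k\le k_2$, is visited fewer than $N+p_k$ times. A visit to this cell in period $k'\le k$ has \emph{lead} $k-k'$. Sort these visits by lead into the ranges $[s_{i-1},s_i)$, $i=1,\dots,N$. Either the last range contains at most $p_k$ visits, or some range with $i\le N-1$ contains none. Below, $\gtrsim$ hides positive constants that depend only on $\mu,L,I,C_0,C(I)$.

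\emph{The last range contains at most $p_k$ visits.} Up to period $k-s_{N-1}$ there is either no visit, or only the first visit to a cell with a decoy. By \eqref{eq:orth} and \eqref{eq:decoy}, Lemma~\ref{lem:hide} applies with $s=s_{N-1}$ and $\delta=\bar\delta_2$. It gives
\[
\norm{\x_k-\x_k^*}\gtrsim\Ts\,\omega^{Ns_{N-1}}.
\]
If $N=1$, this is the only alternative and $s_{N-1}=0$, which proves (b). If $N\ge2$, then \eqref{eq:scales} gives $\omega^{Ns_{N-1}}\ge\Ts^{1/2}$. Since $I\ge2$ and $X_1\le\log(1/\Ts)$, the error is $\gtrsim\Ts^{3/2}\gtrsim(\Ts X_1)^I$.

\emph{A range with $i\le N-1$ contains no visit.} Every visit up to period $k-s_{i-1}$ then took place by period $k-2m_i$. Let $j=\lfloor k/m_i\rfloor-1\ge0$, so that $jm_i>k-2m_i$ and $k/m_i-j\in[1,2)$. The direction $\vv_{ij}$ was chosen fresh after all these visits, so it is orthogonal to their answers. By \eqref{eq:signal} and \eqref{eq:pulse},
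\[
\ip{\vv_{ij}}{\x_k^*}\ge2\delta,\qquad\text{where }\delta:=\frac{b_0}{2N}(m_i\Ts)^I.
\]
By \eqref{eq:scales} and $b_0\le a/4$, we have $\delta\le\bar\delta_1$. Lemma~\ref{lem:hide} with $s=s_{i-1}$, together with \eqref{eq:scales}, gives
\[
\norm{\x_k-\x_k^*}\gtrsim N^{-I-1}\,\Ts^I\,X_i^I\,\omega^{Ns_{i-1}}.
\]
If $i=1$, the last factor equals one. If $i\ge2$, it is at least $X_i^{-1/2}$ by \eqref{eq:scales}, and $X_i^{I-1/2}\ge X_1^I$ because $X_i\ge2^{X_1}\ge X_1^2$.

In every alternative the error is $\gtrsim N^{-I-1}(\Ts X_1)^I$ at some $k\ge k_0$. The method and $k_0$ were arbitrary, so (a) follows. \qed

\end{document}
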